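\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{A Determinant Bound for the Efficiency of Bias Correction in Small Noise Multiscale Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the estimation of a constant force $\theta\in\R^d$ acting on a diffusion with small isotropic additive noise and a smooth, centered, periodic drift whose period vanishes faster than the noise intensity. The pseudo maximum likelihood estimator of Spiliopoulos and Chronopoulou converges to $M\theta$ for a matrix $M$. A second matrix $E\preceq I$, the efficiency, limits the share of the Fisher information that any estimator can use when the periodic drift is unknown. For gradient drifts $E=M$. We prove that, gradient or not,
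\[
\tr E-\sqrt{(d-1)\tr E}\le\big(d-\sqrt{d(d-1)}\big)\,|\det M|^{1/d}.
\]
We then show by construction that every real matrix $M$ occurs when $d\ge2$. For a given $M$, the efficiency can be arbitrarily close to $I$ if and only if $\det M\ge1$ when $d=2$, and if and only if $|\det M|\ge1$ when $d\ge3$. For $d=2$ and invertible $M$ we find all attainable pairs $(M,E)$, apart from boundary cases.
\end{abstract}

\maketitle

\section{Introduction}

A particle pushed through a finely structured medium does not travel with the velocity that it would have in empty space. A force inferred from its large scale motion is therefore systematically wrong. The goal of this paper is to determine how wrong it can be, and how much accuracy is lost in correcting it. We observe on $[0,T]$ the solution in $\R^d$ of
\begin{equation}\label{Eq:Model}
dX_t=\Big[\frac{\epsilon}{\delta}\,b\Big(\frac{X_t}{\delta}\Big)+\theta\Big]dt+\sqrt{\epsilon}\,dW_t,\qquad X_0=x_0 .
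\end{equation}
Here $\theta\in\R^d$ is unknown, $b$ is smooth, periodic and centered, and $\epsilon\downarrow0$ with $\delta/\epsilon\to0$. This is Regime 1 of Spiliopoulos and Chronopoulou \cite{SC}.

For this regime, \cite{SC} introduces a pseudo log-likelihood and computes its limit. When $b$ is the gradient of a separable potential, the maximizer shrinks the parameter and a rescaling makes it consistent \cite[Corollary 6.2]{SC}. In the model (\ref{Eq:Model}) the maximizer $\hat\theta^\epsilon$ converges to $M\theta$, where $M$ is the effective mobility of the medium. Let $A$ be the effective diffusion matrix and put
\[
E=M^TA^{-1}M .
\]
If $M$ is invertible and $\delta=o(\epsilon^{3/2})$, the corrected estimator $M^{-1}\hat\theta^\epsilon$ has asymptotic covariance $(\epsilon/T)E^{-1}$. We shall see that no estimator has a smaller asymptotic quadratic risk uniformly over a neighborhood of $(\theta,b)$. The exact maximum likelihood estimator, which requires knowledge of $b$, has covariance $(\epsilon/T)I$. How far the correction of \cite{SC} can be taken thus comes down to two questions.
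\begin{enumerate}
\item Which matrices $M$ occur when $b$ need not be a gradient?
\item For a given $M$, how large can $E$ be?
\end{enumerate}

The bias of likelihood estimators under homogenization was studied in \cite{PS,PPS} for noise of order one. For small noise, Gailus and Spiliopoulos \cite{GS1,GS2} proved consistency and asymptotic normality of likelihood and contrast estimators for given coefficients. These works do not describe the range of the bias and the variance as the medium varies. For gradient drifts the answer is the Einstein relation $A=M$. Out of equilibrium this relation fails \cite{LPK}, and negative mobility is known in particular driven models \cite{ERH}. The best general constraint that we know of is the fluctuation-response inequality of Dechant and Sasa \cite{DS}, which here reads $A\succeq MM^T$, or $E\preceq I$.

We find a further constraint. For every smooth centered $b$, in every dimension,
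\begin{equation}\label{Eq:Main}
\tr E-\sqrt{(d-1)\tr E}\le c_d\,|\det M|^{1/d},\qquad c_d=d-\sqrt{d(d-1)} .
\end{equation}
Hence a bias that contracts volume always costs information. For instance, $M=I/2$ with $A$ close to $I/4$ is compatible with the inequality of \cite{DS}, but is excluded by (\ref{Eq:Main}). Conversely, we construct smooth centered drifts that show the following.
\begin{itemize}
\item If $d\ge2$, every real matrix is the matrix $M$ of some drift. The pseudo maximum likelihood estimator can converge to $0$, to $-\theta$, or to any other linear function of $\theta$.
\item If $d\ge3$ and $|\det M|\ge1$, every $A\succ MM^T$ occurs together with $M$. The same holds if $d=2$ and $\det M\ge1$. No other $M$ allows $E$ to approach $I$.
\item If $d=2$ and $0<\det M\le1$, the bound (\ref{Eq:Main}) is the best possible. If $d=2$ and $\det M<0$, the risk is at least doubled, and this factor is also the best possible. More generally, we determine the closure of the set of all pairs $(M,A)$ in the plane.
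\end{itemize}
For $d\ge3$ we show that (\ref{Eq:Main}) is sharp at $|\det M|=1$ and in the limit $\det M\to0$. We do not claim that it is sharp in between.

The proof of (\ref{Eq:Main}) uses a periodic Monge--Amp\`ere test function, an idea taken from Serre \cite{Se}. The constructions combine shear dispersion \cite{Ta} with Nash's decomposition of a positive definite matrix into rank one terms \cite{Na}. The difference between $d=2$ and $d\ge3$ has precedents in conductivity. The Jacobian of harmonic coordinates is positive in the plane \cite{AN} but can change sign in space \cite{BMN}, where thin connections can pass one another \cite{CS}.

\begin{remark}
Following \cite{SC}, the word ``bias'' refers to the limit in probability of an estimator. Each example is a single smooth field $b$, fixed before $\epsilon\downarrow0$. We give no bound on its size.
\end{remark}

Section \ref{S:Prelim} fixes the notation, and Section \ref{S:Stat} gives the statistical meaning of $M$ and $E$. The bounds are proved in Section \ref{S:Bounds} and the examples are built in Section \ref{S:Examples}. Section \ref{S:Langevin} combines them and compares the outcome with the Langevin equation. Three lemmas are proved in the Appendix.

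\section{Preliminaries and notation}\label{S:Prelim}

Let $\Y=\R^d/\Z^d$. Integrals are over $\Y$ unless stated otherwise. We write $|U|$ for the Lebesgue measure of a set, $|G|$ for the Frobenius norm of a matrix, and $e_1,\dots,e_d$ for the standard basis. The symbols $\preceq$ and $\prec$ denote the order and the strict order of symmetric matrices.

For a smooth field $b$ on $\Y$, let $\mathcal L=b\cdot\nabla+\frac12\Delta$. Its invariant probability measure $\mu(dy)=m(y)dy$ has a smooth positive density.

\begin{condition}\label{A:Centering}
The field $b$ belongs to $C^\infty(\Y;\R^d)$ and $\int b\,d\mu=0$.
\end{condition}

We denote by $\mathcal B$ the set of such fields, with the $C^\infty$ topology. For $b\in\mathcal B$ the cell problem $\mathcal L\chi=-b$ has a smooth periodic solution, unique up to a constant \cite{BLP}. The components of $u(y)=y+\chi(y)$ solve $\mathcal Lu_i=0$.

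\begin{definition}
For $b\in\mathcal B$, let $F=\partial u/\partial y$, so that $F_{ij}=\partial_ju_i$, and set
\[
M(b)=\int F\,d\mu,\qquad A(b)=\int FF^T\,d\mu,\qquad E(b)=M^TA^{-1}M .
\]
\end{definition}

Since $\int F\,dy=I$, we have $A\succ0$. Moreover $A-MM^T=\int(F-M)(F-M)^Td\mu\succeq0$. Thus $A^{-1/2}M$ is a contraction and
\begin{equation}\label{Eq:FRI}
0\preceq E\preceq I ,
\end{equation}
which is the inequality of \cite{DS}. We write the eigenvalues of $E$ as $s_1^2,\dots,s_d^2$ with $s_i\ge0$.

\section{Pseudo maximum likelihood estimation}\label{S:Stat}

Put $\rho=\delta/\epsilon$ and $Y_t=X_t/\delta$. Throughout this section $\epsilon\to0$ and $\rho\to0$. Let $Z_\theta$ be $\epsilon$ times the log-likelihood of (\ref{Eq:Model}), and let $Z_\theta^0$ be the same expression with $b$ replaced by zero. The pseudo log-likelihood of \cite[Section 4.2]{SC} is $\rho^2Z_\theta+Z^0_\theta$. Both $Z_\theta$ and $Z_\theta^0$ are quadratic in $\theta$ with Hessian $-TI$. The maximizer over $\R^d$ is therefore
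\[
\hat\theta^\epsilon=\frac{1}{1+\rho^2}\Big(\frac{X_T-x_0}{T}+\rho^2\theta^\epsilon_{\rm ML}\Big),\qquad
\theta^\epsilon_{\rm ML}=\frac1T\Big(X_T-x_0-\frac1\rho\int_0^Tb(Y_t)dt\Big).
\]
When $\theta$ is the true value, $\theta^\epsilon_{\rm ML}=\theta+\sqrt\epsilon\,W_T/T$. The next proposition is a standard computation; compare \cite{SC,GS2}.

\begin{proposition}\label{P:CLT}
Let $b\in\mathcal B$. Then $\hat\theta^\epsilon\to M\theta$ in probability. If $M$ is invertible and $\delta=o(\epsilon^{3/2})$, then $\sqrt{T/\epsilon}\,(M^{-1}\hat\theta^\epsilon-\theta)\Rightarrow N(0,E^{-1})$, with convergence of second moments.
\end{proposition}

\begin{proof}
For smooth periodic $g$, solve $\mathcal L\Phi=g-\int g\,d\mu$ and apply It\^o's formula to $(\delta^2/\epsilon)\Phi(Y_t)$. This gives
\begin{equation}\label{Eq:Averaging}
\int_0^Tg(Y_t)dt=T\int g\,d\mu+O_{L^2}(\rho).
\end{equation}
It\^o's formula for $\delta u(Y_t)$ gives $X_T-x_0=\int_0^TF(Y_t)\theta\,dt+\sqrt\epsilon\int_0^TF(Y_t)dW_t+O(\delta)$. Hence
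\[
\hat\theta^\epsilon=M\theta+\frac{\sqrt\epsilon}{T}\int_0^TF(Y_t)dW_t+O_{L^2}(\rho).
\]
By (\ref{Eq:Averaging}) the bracket of the stochastic integral tends to $TA$ in $L^2$. The martingale central limit theorem and the identity $M^{-1}AM^{-T}=E^{-1}$ finish the proof.
\end{proof}

The matrix $E$ also limits every other procedure, even one that uses the whole path and the values of $\epsilon$ and $\delta$.

\begin{theorem}\label{T:Minimax}
Let $\mathcal U$ be any neighborhood of $(\theta,b)$ in $\R^d\times\mathcal B$. For all estimators $S^\epsilon$,
\[
\liminf_{\epsilon\downarrow0}\ \sup_{(\theta',b')\in\mathcal U}\ \frac T\epsilon\,\mathbb E_{\theta',b'}|S^\epsilon-\theta'|^2\ \ge\ \tr E(b)^{-1},
\]
where the right hand side is $+\infty$ if $M(b)$ is singular.
\end{theorem}

\begin{proof}
For $\xi,\zeta\in\R^d$ put $g=F^T\zeta-\xi$ and $b'=b+g$. Let $\mathcal L'$ and $\mu'$ be the generator and the invariant measure of $b'$. We have $\mathcal L'u=Fg$ and also $\mathcal L'u=b'+\mathcal L'\chi$. Therefore
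\[
\int b'\,d\mu'=\int(FF^T\zeta-F\xi)\,d\mu' .
\]
This is a smooth function of $(\xi,\zeta)$ with linear part $A\zeta-M\xi$. By the implicit function theorem there is $\zeta(\xi)=A^{-1}M\xi+O(|\xi|^2)$ such that $b^\xi=b+F^T\zeta(\xi)-\xi$ lies in $\mathcal B$ for small $\xi$.

For $h\in\R^d$, let $\mathbb P_h$ be the law of the path under $(\theta+\sqrt\epsilon h,\,b^{\rho\sqrt\epsilon h})$. This pair lies in $\mathcal U$ for small $\epsilon$. The drift under $\mathbb P_h$ differs from the drift under $\mathbb P_0$ by
\[
\rho^{-1}F^T\zeta(\rho\sqrt\epsilon h)=\sqrt\epsilon\,\big(F^TA^{-1}Mh+o(1)\big),
\]
uniformly in space. Girsanov's theorem and (\ref{Eq:Averaging}) give
\[
\log\frac{d\mathbb P_h}{d\mathbb P_0}=\Big\langle h,\,M^TA^{-1}\int_0^TF(Y_t)dW_t\Big\rangle-\frac T2\langle h,Eh\rangle+o_{\mathbb P_0}(1).
\]
So the family is locally asymptotically normal with information $TE$. If $E$ is invertible, the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} bounds the maximal quadratic risk for $h$ from below by $\tr(TE)^{-1}$, which is the claim. If $Eh=0$, the total variation distance between $\mathbb P_h$ and $\mathbb P_0$ tends to zero. The left hand side is then at least $T|h|^2/4$, and $|h|$ is arbitrary.
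\end{proof}

\section{Bounds on the Efficiency}\label{S:Bounds}

We first treat arbitrary dimension and then refine the result in the plane.

\subsection{The determinant bound in any dimension}

The source of (\ref{Eq:Main}) is the following inequality. Its two sides have different homogeneity in $F$, because the proof uses the volume of the period cell.

\begin{proposition}\label{P:Jacobian}
For every $d\ge1$ and $b\in\mathcal B$, we have $\int|\det F|^{1/d}d\mu\le(\det A)^{1/d}$.
\end{proposition}

\begin{proof}
We use the following result of Li \cite[Theorem 2.2]{Li}; see also \cite[Section 5.1]{Se}. If $S\succ0$ and $f\in C^\infty(\Y)$ is positive with $\int f\,dz=1$, there is $\psi\in C^\infty(\Y)$ with $S+\nabla^2\psi\succ0$ and $\det(S+\nabla^2\psi)=f\det S$.

Take $S=A^{-1}$ and put $J=|\det F|$. The function $\psi\circ u$ is periodic, and $\mathcal L(\psi\circ u)=\frac12\tr(FF^T\nabla^2\psi(u))$. This expression therefore has $\mu$-mean zero. By the arithmetic-geometric mean inequality,
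\[
d=\int\tr\big(FF^T(S+\nabla^2\psi(u))\big)\,d\mu\ \ge\ d\int\Big(\frac{J^2f(u)}{\det A}\Big)^{1/d}d\mu .
\]
Hence, for all smooth positive $f$,
\begin{equation}\label{Eq:MA}
\int_{\{J>0\}}\big(J^2f(u)\big)^{1/d}d\mu\le\Big(\det A\int f\,dz\Big)^{1/d}.
\end{equation}
Uniform approximation extends (\ref{Eq:MA}) to continuous $f\ge0$. Monotone convergence extends it to lower semicontinuous $f:\Y\to[0,\infty]$. Now view $u$ as a map of $\Y$ to itself and choose
\[
f(z)=\sum_{y\in\Y:\ u(y)=z,\ J(y)>0}\frac1{J(y)} .
\]
This function is lower semicontinuous by the inverse function theorem. The area formula gives $\int f\,dz=|\{J>0\}|\le1$. Since $f(u)\ge1/J$ on $\{J>0\}$, the claim follows.
\end{proof}

\begin{theorem}\label{T:Bound}
Inequality (\ref{Eq:Main}) holds for every $d\ge1$ and every $b\in\mathcal B$.
\end{theorem}

\begin{proof}
Kober's inequality \cite{Ko} states that, for $x_1,\dots,x_d\ge0$,
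\[
\Big(\sum x_i\Big)^2\le(d-1)\sum x_i^2+d\,t^2,\qquad t=\Big(\prod x_i\Big)^{1/d}.
\]
If $\sum x_i^2=1$, then $0\le t\le d^{-1/2}$. On this interval the convex function $\sqrt{d-1+dt^2}$ lies below its chord $\sqrt{d-1}+c_dt$. The trace of a matrix $G$ is at most the sum of its singular values. By homogeneity we obtain
\begin{equation}\label{Eq:Pointwise}
\tr G\le\sqrt{d-1}\,|G|+c_d|\det G|^{1/d}.
\end{equation}
We apply this to $G=M^TA^{-1}F$, which satisfies
\begin{equation}\label{Eq:G}
\int\tr G\,d\mu=\int|G|^2d\mu=\tr E .
\end{equation}
In particular $\int|G|\,d\mu\le\sqrt{\tr E}$. Proposition \ref{P:Jacobian} gives $\int|\det G|^{1/d}d\mu\le|\det M|^{1/d}$. Integrating (\ref{Eq:Pointwise}) proves the theorem.
\end{proof}

\subsection{The full set of constraints for $d=2$}

\begin{definition}\label{Def:D}
Let $E$ be a $2\times2$ matrix with $0\preceq E\preceq I$ and eigenvalues $s_1^2,s_2^2$. Define $D(E)$ as the minimum of $q_0^2r_1r_2$ over all $q_0,q_1,q_2\ge0$ with sum one and all $r_1,r_2\in[0,1]$ such that
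\begin{equation}\label{Eq:Feasible}
s_i\le\sqrt{q_0r_i}+\sqrt{q_i(1-r_i)},\qquad i=1,2 .
\end{equation}
\end{definition}

The point $q_0=r_1=r_2=1$ is always feasible. The function $D$ is nondecreasing in each $s_i$ and, by compactness, lower semicontinuous.

\begin{lemma}\label{L:Moment}
Let $G$ be a random $2\times2$ matrix with $\mathbb EG=\diag(s_1,s_2)$, $s_i\ge0$, and $\mathbb EGG^T=I$. Then $\mathbb E|\det G|^{1/2}\ge D(\diag(s_1^2,s_2^2))^{1/4}$.
\end{lemma}

We prove this in the Appendix.

\begin{theorem}\label{T:Plane}
Let $d=2$ and $b\in\mathcal B$. Then $\det A\ge D(E)$. Moreover, if $\det M\le0$, then $\tr E\le1$.
\end{theorem}

\begin{proof}
By the singular value decomposition of $A^{-1/2}M$, there are orthogonal matrices $O_1,O_2$ such that $O_1A^{-1/2}FO_2$ satisfies the hypotheses of Lemma \ref{L:Moment} under $\mu$. Together with Proposition \ref{P:Jacobian} this gives
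\[
D(E)^{1/4}\le(\det A)^{-1/4}\int|\det F|^{1/2}d\mu\le(\det A)^{1/4}.
\]

For the second claim we need the known fact that $\det F>0$; see \cite{AN}. For smooth coefficients the argument is short. If $\xi\ne0$, then $\langle\xi,u\rangle$ is a nonconstant solution of $\mathcal Lv=0$. Its critical points are therefore isolated and have negative index \cite{HW}. Its gradient is a vector field on the torus, so the indices sum to zero and there are no critical points. Thus $\det F$ never vanishes, and it is positive because $\int\det F\,dy=1$.

If $\det M\le0$, the matrix $G=M^TA^{-1}F$ has $\det G\le0$ at every point. It then has a real eigenvalue that is at most zero, so $|G-I|\ge1$. By (\ref{Eq:G}), $2-\tr E=\int|G-I|^2d\mu\ge1$.
\end{proof}

\section{Drifts with Prescribed Bias and Efficiency for $d\ge2$}\label{S:Examples}

\begin{theorem}\label{T:Examples}
Let $d\ge2$. Every real $d\times d$ matrix equals $M(b)$ for some $b\in\mathcal B$.

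Moreover, let $M$ be invertible, let $A\succ MM^T$ and put $E=M^TA^{-1}M$. In each of the following cases there is $b\in\mathcal B$ with $M(b)=M$ and $A(b)=A$:
\begin{enumerate}
\item[(a)] $\tr E<d-1$;
\item[(b)] $|\det M|>\det E$, and either $d\ge3$ or $\det M>0$;
\item[(c)] $d=2$, $\det M>0$ and $\det A>D(E)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:Closure}
Let $d=2$ and $A\succ0$. The pair $(M,A)$ is a limit of pairs $(M(b),A(b))$ with $b\in\mathcal B$ if and only if either $\tr E\le1$, or
\[
\det M>0,\qquad E\preceq I,\qquad \det A\ge D(E).
\]
\end{corollary}

\begin{proof}
Consider a limit with $\tr E>1$. By (\ref{Eq:FRI}) we have $E\preceq I$, so $E$ has rank two and $\det M\ne0$. Theorem \ref{T:Plane} and the lower semicontinuity of $D$ give the displayed conditions. Conversely, if $\tr E\le1$, a small change of $M$ leads to case (a). If the displayed conditions hold, then $(M,(1+\eta)A)$ is in case (c) for every $\eta>0$.
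\end{proof}

\subsection{Layouts and their realization}

We first describe the desired medium in the coordinates $z=u(y)$.

\begin{definition}
A layout consists of a smooth field $B$ of symmetric positive definite matrices on $\Y$ with divergence free rows, finitely many disjoint nonempty open sets $U_k\subset\Y$, weights $q_k>0$ with sum one, and invertible matrices $G_k$ whose determinants have a common sign, such that
\begin{equation}\label{Eq:Layout}
q_kG_kG_k^T\prec|U_k|\,B(z)\qquad\text{for all }z\in\overline{U_k}.
\end{equation}
Its sign is that of $\det G_k$. Its value is $\big(\sum_kq_kG_k,\int B\,dz\big)$. Its volume is $\sum_k|U_k|/|\det G_k|$.
\end{definition}

Informally, the process spends the fraction $q_k$ of its time in $U_k$, where $F$ is $G_k$ on average. The volume is the room that these sets need in the original period cell.

\begin{proposition}\label{P:Realization}
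Let $d\ge2$ and consider a layout of volume less than one, with positive sign if $d=2$. Then its value equals $(M(b),A(b))$ for some $b\in\mathcal B$.
\end{proposition}

The proof rests on two lemmas, whose proofs are in the Appendix. Let $a$ be a smooth matrix field on $\Y$ whose symmetric part $a^{\rm s}$ is positive definite. Let $u^a$ solve $\dv(a\nabla u^a_i)=0$ with $u^a-y$ periodic, and let $F_a=\partial u^a/\partial y$. For a probability density $m$ put
\[
M[a,m]=\int F_a\,m\,dy,\qquad A[a]=\int F_a\,a^{\rm s}F_a^T\,dy .
\]

\begin{lemma}\label{L:Shear}
Let $d\ge2$ and let $t$ range over a closed finite dimensional ball. Let $\kappa_t$ be symmetric matrix fields and $m_t\ge0$ probability densities, smooth in $(t,y)$, with $\kappa_t\succ m_tI$. For every $\eta>0$ there are $b_t\in\mathcal B$ such that $(M(b_t),A(b_t))$ is continuous in $t$ and lies within $\eta$ of $(M[\kappa_t,m_t],A[\kappa_t])$ for all $t$.
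\end{lemma}

We call a smooth embedding $w$ of an open subset of $\Y$ into $\Y$ \emph{admissible} if $w(z)=z+\psi(z)$ for some smooth $\R^d$-valued function $\psi$ on that subset.

\begin{lemma}\label{L:Flip}
Let $d\ge3$, and let $\Omega\subset\Y$ be the open set of points with at most one integer coordinate.
\begin{enumerate}
\item[(i)] Every smooth divergence free field on $\Y$ is an $L^2$ limit of smooth divergence free fields with compact support in $\Omega$.
\item[(ii)] Every compact subset of $\Omega$ has a neighborhood with an admissible embedding that reverses orientation.
\end{enumerate}
\end{lemma}

We also use the disc theorem \cite[Chapter 8, Section 3]{Hi}. If $d\ge2$ and two smooth embeddings of a finite disjoint union of closed $d$-discs into $\Y$ have the same orientation on each disc, then they differ by a diffeomorphism of $\Y$ isotopic to the identity. It applies to cubes after they are slightly enlarged to smooth discs.

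\begin{proof}[Proof of Proposition \ref{P:Realization}]
Let $t_0=(M,A)$ be the value of the layout.

\emph{Step 1: packing.} Cut $U_1$ by hyperplanes into $2d^2$ open sets of equal measure. Give them equal shares of $q_1$ and the matrices $G_1\pm\eta e_ie_j^T$. For small $\eta$ this is a layout with the same value and sign, and with volume less than one. So we may assume that the $G_k$ affinely span $\R^{d\times d}$.

Choose disjoint open boxes $U_k'\subset(0,1)^d$ with $|U_k'|>|U_k|/|\det G_k|$. As $n\to\infty$, the set $U_k$ contains $(|U_k|+o(1))n^d$ cubes of the grid of mesh $1/n$. The box $U_k'$ contains $(|U_k'||\det G_k|+o(1))n^d$ cells of the image of that grid under $G_k^{-1}$, which is more. Assign a different cell to each cube, and shrink the cubes slightly. We obtain sets $C_k\subset U_k\cap(0,1)^d$, each a finite disjoint union of closed cubes, and an embedding $\ell:\bigcup C_k\to\Y$ that is affine with linear part $G_k^{-1}$ on each cube of $C_k$.

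Since $|C_k|$ can be made arbitrarily close to $|U_k|$, (\ref{Eq:Layout}) lets us choose smooth probability densities $\pi_k$, supported in $C_k$, with $q_k\pi_kG_kG_k^T\prec B$ on $\Y$. For $t=(M',A')$ with $A'$ symmetric, put $B_t=B+A'-A$. Choose affine functions $q_k(t)$ with $q_k(t_0)=q_k$, $\sum q_k(t)=1$ and $\sum q_k(t)G_k=M'$. Fix a closed ball $\mathcal T$ centered at $t_0$ on which $q_k(t)>0$ and
\begin{equation}\label{Eq:Slack}
q_k(t)\pi_kG_kG_k^T\prec B_t\quad\text{on }\Y .
\end{equation}

\emph{Step 2: change of variables.} Let $\eta_1>0$, and let $\xi$ range over unit vectors. If the sign is positive, put $\varphi=1$, $j_{t,\xi}=B_t\xi$ and $w_0(z)=z$.

If the sign is negative, we use Lemma \ref{L:Flip}. The fields $B_t\xi$ form a bounded set in a finite dimensional space of divergence free fields. By part (i) there are smooth divergence free fields $j_{t,\xi}$, all supported in one compact subset of $\Omega$, with $\|j_{t,\xi}-B_t\xi\|_{L^2}\le\eta_1$. Take $\varphi\in C_c^\infty(\Omega;[0,1])$ equal to one on that compact set and on $\bigcup C_k$. Let $w_0$ be the embedding of a neighborhood of $\supp\varphi$ given by part (ii).

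In both cases $w_0$ and $\ell$ have the same orientation. By the disc theorem we can compose $w_0$ with a diffeomorphism so as to get an admissible embedding $w$ equal to $\ell$ on $\bigcup C_k$. Write $w'=\partial w/\partial z$. For $\eta_2>0$ define, at $y=w(z)$,
\[
\kappa_t(y)=\eta_2I+\frac{\varphi\,w'B_t(w')^T}{|\det w'|}(z),\qquad
m_t(y)=\frac{\sum_kq_k(t)\pi_k}{|\det w'|}(z).
\]
Outside the image of $w$ put $\kappa_t=\eta_2I$ and $m_t=0$. These fields are smooth, and $m_t$ is a probability density. Since $w'=G_k^{-1}$ on $C_k$, (\ref{Eq:Slack}) gives $\kappa_t\succ m_tI$.

\emph{Step 3: the effective coefficients.} Let $g=\nabla_z\langle\xi,u^{\kappa_t}(w(z))\rangle$. For a vector field $v$, put $Q(v)=\int\varphi\langle v,B_tv\rangle dz$ and $\|v\|_\varphi^2=\int\varphi|v|^2dz$. The function $\langle\xi,u^{\kappa_t}\rangle$ minimizes $\int\langle\nabla f,\kappa_t\nabla f\rangle dy$ among all $f$ with $f-\langle\xi,y\rangle$ periodic. Because $w$ is admissible, $\langle\xi,w^{-1}\rangle$ extends from a neighborhood of $w(\supp\varphi)$ to such a function. Changing variables, we find
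\begin{equation}\label{Eq:Squeeze}
Q(g)\le\langle\xi,A[\kappa_t]\xi\rangle\le Q(\xi)+C_w\eta_2 ,
\end{equation}
where $C_w$ does not depend on $t$, $\xi$ or $\eta_2$. Choose $\eta_2=\eta_1^2/C_w$.

Near $\supp\varphi$, the field $g-\xi$ is the gradient of a single valued function. Hence $\int\varphi\langle g-\xi,j_{t,\xi}\rangle dz=0$, and
\[
Q(g-\xi)=Q(g)-Q(\xi)-2\int\varphi\langle g-\xi,B_t\xi-j_{t,\xi}\rangle dz\le\eta_1^2+2\eta_1\|g-\xi\|_\varphi .
\]
Thus $\|g-\xi\|_\varphi=O(\eta_1)$. Here and below the constants depend only on the objects of Step 1. Since $(1-\varphi)j_{t,\xi}=0$, we also have $|Q(\xi)-\langle\xi,A'\xi\rangle|\le\eta_1$. So (\ref{Eq:Squeeze}) gives $A[\kappa_t]=A'+O(\eta_1)$. Finally,
\[
\xi^TM[\kappa_t,m_t]=\sum_kq_k(t)\int\pi_k\,g^TG_k\,dz=\xi^TM'+O(\eta_1).
\]

\emph{Step 4: the exact value.} Take $\eta_1$ small and apply Lemma \ref{L:Shear}. We obtain a continuous map $\Psi(t)=(M(b_t),A(b_t))$ on $\mathcal T$ such that $|\Psi(t)-t|$ is at most the radius of $\mathcal T$. By Brouwer's theorem, $t\mapsto t_0+t-\Psi(t)$ has a fixed point. At that point $\Psi(t)=t_0$.
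\end{proof}

\subsection{Proof of Theorem \ref{T:Examples}}

Let $M$ be arbitrary. The diagonal matrices $S_k$ with entries $\pm1$ and determinant one average to zero, because $d\ge2$. Take equal weights and $G_k=M+\lambda S_k$, with $\lambda$ so large that $\det G_k>1$. Take any disjoint nonempty open sets $U_k$, and let $B$ be a large multiple of $I$. Proposition \ref{P:Realization} gives the first claim.

For the second claim, note that $0<s_i<1$. Put $K=\diag(s_1,\dots,s_d)$ and write $E=O^TK^2O$ with $O$ orthogonal. The matrix $P=MO^TK^{-1}$ satisfies $PKO=M$ and $PP^T=A$.

Suppose that we have a layout with value $(K,I)$. Take a rational matrix $\tilde P$ close to $P$ and an integer $n\ge1$ such that $\Lambda=n\tilde P^{-1}$ has integer entries. Then $z\mapsto\Lambda z$ preserves Lebesgue measure on $\Y$. Keep the weights, and replace $U_k$, $G_k$ and $B(z)$ by
\[
\Lambda^{-1}(U_k),\qquad PG_kO,\qquad \tilde PB(\Lambda z)\tilde P^T+A-\tilde P\tilde P^T .
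\]
The last field has divergence free rows because $\Lambda\tilde P=nI$. It is uniformly close to $PB(\Lambda z)P^T$, so positivity and (\ref{Eq:Layout}) persist. The new layout has value $(M,A)$. The volume has been divided by $\sqrt{\det A}$, and the sign has been multiplied by that of $\det M$.

By Proposition \ref{P:Realization}, it now suffices to find a layout with value $(K,I)$ and volume less than $\sqrt{\det A}$. When $d=2$, it must have the sign of $\det M$. Given $\eta,h\in(0,1)$, let $\beta_h$ be a smooth positive function on $\R/\Z$ of mean one that equals $(1-\eta)/h$ on $[0,h]$.

\emph{Case (a): thin plates.} The weights $q_i=(1-s_i^2)/(d-\tr E)$ have sum one and satisfy $s_i^2<1-q_i$. Fix $\eta$ with $s_i^2<(1-\eta)^2(1-q_i)$ for all $i$. Let $B$ be diagonal, and set
\[
B_{jj}(z)=\eta+\frac{1-\eta}{1-q_j}\sum_{i\ne j}q_i\beta_h(z_i),\qquad
U_i=\{0<z_i<h,\ \ h<z_j<1\text{ for }j\ne i\}.
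\]
The entry $B_{jj}$ has mean one and does not depend on $z_j$, so the rows are divergence free. Let $\gamma=\pm h^{3/4}$ have the sign of $\det M$. Let $G_i$ be diagonal, with $i$th entry $\gamma$ and with $j$th entry $(s_j-q_j\gamma)/(1-q_j)$ for $j\ne i$. Then $\sum q_iG_i=K$. Since $|U_i|=h(1-h)^{d-1}$, condition (\ref{Eq:Layout}) follows from
\[
q_ih^{3/2}<\eta h(1-h)^{d-1},\qquad (s_j-q_j\gamma)^2<(1-h)^{d-1}(1-\eta)^2(1-q_j).
\]
Both hold for small $h$. The sign is that of $\gamma$, and the volume is $O(h^{1/4})$.

\emph{Case (b): one box.} The hypothesis is equivalent to $\prod s_i<\sqrt{\det A}$. Choose $r_i\in(s_i^2,1)$ with $\prod(r_i/s_i)<\sqrt{\det A}$, and $\eta$ with $s_i^2<(1-\eta)^{d-1}r_i$. Take the single set $U=\prod(0,r_i)$ with weight one and matrix $K$. Let $B$ be diagonal with $B_{ii}=\prod_{j\ne i}\beta_{r_j}(z_j)$. On $\overline U$ we have $|U|B_{ii}=(1-\eta)^{d-1}r_i$, so (\ref{Eq:Layout}) holds. The sign is positive and the volume is $\prod(r_i/s_i)$.

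\emph{Case (c): a box with two bundles of wires.} Take $(q,r)$ satisfying (\ref{Eq:Feasible}) with $q_0^2r_1r_2<\det A$. The right hand sides of (\ref{Eq:Feasible}) are concave, and they equal one at $q_0=r_1=r_2=1$. By moving $(q,r)$ slightly toward an interior point near that corner, we may assume that all $q_k>0$, that $0<r_i<1$, and that (\ref{Eq:Feasible}) is strict. If $q_0r_i\ge s_i^2$, lower $r_i$ to just below $s_i^2/q_0$, which preserves these properties.

Now take $g_i$ slightly less than $\sqrt{r_i/q_0}$ and put $a_i=(s_i-q_0g_i)/q_i>0$. For small $\eta$ we then have
\begin{equation}\label{Eq:Choice}
q_0g_i^2<(1-\eta)r_i,\qquad q_ia_i^2<(1-\eta)^4(1-r_i),\qquad \frac{r_1r_2}{g_1g_2}<\sqrt{\det A}.
\end{equation}
With $\gamma=h^{3/4}$, set
\[
G_0=\diag(g_1,g_2),\quad G_1=\diag(a_1-q_2\gamma/q_1,\ \gamma),\quad G_2=\diag(\gamma,\ a_2-q_1\gamma/q_2).
\]
Then $\sum q_kG_k=K$. We start from $B=\diag(\beta_{r_2}(z_2),\beta_{r_1}(z_1))$ and $U_0=(0,r_1)\times(0,r_2)$. By (\ref{Eq:Choice}), condition (\ref{Eq:Layout}) holds for $k=0$.

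Next we modify $B$ inside $V=(r_1,1)\times(0,r_2)$, where $B_{11}=(1-\eta)/r_2$. Take $\zeta\in C_c^\infty(V;[0,1])$ equal to one on an open rectangle $V'$ with $|V'|>(1-\eta)|V|$. Let $\omega$ be periodic with $\omega''=\beta_h-1$, and put $\phi(z)=(1-\eta)^2r_2^{-1}N^{-2}\zeta(z)\omega(Nz_2)$. Add to $B$ the field
\[
\begin{pmatrix}\partial_{22}\phi&-\partial_{12}\phi\\-\partial_{12}\phi&\partial_{11}\phi\end{pmatrix}
=\frac{(1-\eta)^2}{r_2}\,\zeta\,\big(\beta_h(Nz_2)-1\big)\,e_1e_1^T+O(1/N).
\]
This field is symmetric, has divergence free rows and mean zero, and is supported in $V$. There is $c>0$, independent of $h$, such that for $N$ large in terms of $h$ the new field satisfies
\[
B\succeq cI+(1-\eta)^2r_2^{-1}\zeta\,\beta_h(Nz_2)\,e_1e_1^T .
\]
Let $U_1=\{z\in V':Nz_2\in(0,h)+\Z\}$. For large $N$ we have $(1-\eta)h|V|\le|U_1|\le h|V|$. Hence on $\overline{U_1}$
\[
|U_1|B\succeq c|U_1|I+(1-\eta)^4(1-r_1)e_1e_1^T .
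\]
For small $h$, this and (\ref{Eq:Choice}) give (\ref{Eq:Layout}) for $k=1$. The same construction in $(0,r_1)\times(r_2,1)$, with the coordinates exchanged, produces $U_2$. The layout has positive sign and volume $r_1r_2/(g_1g_2)+O(h^{1/4})$, which is less than $\sqrt{\det A}$ for small $h$. \qed

\section{Comparison with the Langevin Equation}\label{S:Langevin}

Suppose that $b=-\nabla Q$ with $Q$ periodic, as in \cite[Section 6]{SC}. In dimension one every centered drift has this form. Then $\dv(m\nabla u_i)=0$, and testing with $\chi_j$ gives $A=M$. So $E=M$, and the risk constant of Section \ref{S:Stat} is $\tr M^{-1}$. For a general drift the bias no longer determines the risk. The smallest risk constant compatible with $M$ is
\[
R(M)=\inf\{\tr E(b)^{-1}:\ b\in\mathcal B,\ M(b)=M\}.
\]
The value $R(M)=d$ corresponds to no loss relative to knowing $b$.

\begin{corollary}\label{C:Risk}
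Let $d\ge2$ and let $M$ be invertible. Put $\nu=0$ if $d=2$ and $\det M<0$, and $\nu=\min\{1,|\det M|\}$ otherwise. Let $\tau_*\in[d-1,d]$ solve $\tau-\sqrt{(d-1)\tau}=c_d\nu^{1/d}$. Then
\[
\frac{d^2}{\tau_*}\le R(M)\le\min\Big\{\frac{d}{\nu^{1/d}},\ \frac{d^2}{d-1}\Big\}.
\]
In particular, $R(M)=d$ if and only if $\nu=1$. If $d=2$, then $R(M)=4/\tau_*$.
\end{corollary}

\begin{proof}
The function $\tau-\sqrt{(d-1)\tau}$ increases from $0$ to $c_d$ on $[d-1,d]$. By (\ref{Eq:FRI}) and Theorems \ref{T:Bound} and \ref{T:Plane}, we have $\tr E\le\tau_*$. The lower bound follows from $\tr E^{-1}\ge d^2/\tr E$.

For the upper bound take $A=MM^T/s^2$ with $0<s<1$, so that $E=s^2I$. Theorem \ref{T:Examples}(a) applies if $ds^2<d-1$, and part (b) applies if $s^{2d}<\nu$.

Let $d=2$. If $\nu=0$, the two bounds coincide. Otherwise take $\tau=2s^2\in(1,\tau_*)$ and define $p\in(0,1)$ by $s=p+(1-p)/\sqrt2$. The choice $q_0=r_1=r_2=p$, $q_1=q_2=(1-p)/2$ shows that $D(s^2I)\le p^4$. Moreover $c_2sp=\tau-\sqrt\tau<c_2\sqrt{\det M}$. Therefore $\det A=(\det M)^2/s^4>p^4$, and part (c) gives $R(M)\le4/\tau$. Now let $\tau\uparrow\tau_*$.
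\end{proof}

\begin{remark}
For every $d\ge2$ and $\eta>0$, Theorem \ref{T:Examples}(b) gives a drift with $M=-I$ and $A=(1+\eta)I$. On the large scale, the particle in this medium is almost a free particle driven by the force $-\theta$. There is also a drift with $M=0$. By Theorem \ref{T:Minimax}, no estimator has quadratic risk $O(\epsilon)$ uniformly near it.
\end{remark}

\begin{remark}
The examples also apply to the force $-\theta\nabla V(x)$ with scalar $\theta$ considered in \cite{SC}, under the regularity assumptions made there and with $\nabla V(x_0)\ne0$. The computation in \cite[Proposition 6.1]{SC} does not use that $b$ is a gradient. It shows that the limit in \cite[Theorem 4.7]{SC} is maximized at
\[
\theta_0\int_0^T\langle\nabla V,M\nabla V\rangle(\bar X_t)\,dt\Big/\int_0^T|\nabla V|^2(\bar X_t)\,dt ,
\]
where $\theta_0$ is the true value and $\bar X$ is the limiting path. With $M=\lambda I$ this is $\lambda\theta_0$, and for $d\ge2$ every real $\lambda$ occurs.
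\end{remark}

\section{Conclusions}

For the model (\ref{Eq:Model}) in Regime 1 and $d\ge2$, the centering condition places no restriction on the bias of the pseudo maximum likelihood estimator. It does restrict the efficiency with which the bias can be corrected. A loss is forced exactly when the bias contracts volume or, in the plane, reverses orientation. In the plane we have found the closure of all attainable pairs $(M,A)$. For $d\ge3$, the region where $\tr E>d-1$ and $|\det M|<\det E$ is only partly decided by (\ref{Eq:Main}), and the exact value of $R(M)$ for $0<|\det M|<1$ remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{L:Moment}]
We first reduce to diagonal matrices. Let $g_1,g_2$ be the rows of $G$. Write $|G_{ii}|=c_i|g_i|$ with $c_i=\cos\phi_i$ and $\phi_i\in[0,\pi/2]$, taking $c_i=0$ if $g_i=0$. Conditionally on $G$, choose events $S_i$ of probability $c_i^2$ whose intersection has probability $(c_1^2+c_2^2-1)_+$. Put $x_i=|g_i|\mathbf 1_{S_i}/c_i$, or $x_i=0$ if $c_i=0$. Then
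\begin{equation}\label{Eq:Constraints}
x_i\ge0,\qquad\mathbb Ex_i\ge s_i,\qquad\mathbb Ex_i^2\le1 .
\end{equation}
If $c_1^2+c_2^2>1$, then $0<\cos(\phi_1+\phi_2)\le c_1c_2$ and
\[
c_1^2+c_2^2-1=\cos(\phi_1+\phi_2)\cos(\phi_1-\phi_2)\le\sqrt{c_1c_2\cos(\phi_1+\phi_2)} .
\]
We also have $|\det G|\ge|G_{11}G_{22}|-|G_{12}G_{21}|=|g_1||g_2|\cos(\phi_1+\phi_2)$. It follows that $\mathbb E[\sqrt{x_1x_2}\mid G]\le|\det G|^{1/2}$.

It remains to show that (\ref{Eq:Constraints}) implies $\mathbb E\sqrt{x_1x_2}\ge D^{1/4}$. By the lower semicontinuity of $D$ we may assume $s_i<1$. By tightness and uniform integrability, some law minimizes $\mathbb E\sqrt{x_1x_2}$ subject to (\ref{Eq:Constraints}). The four moment constraints are linear in the law, and a suitable point mass satisfies them strictly. The Kuhn--Tucker theorem therefore gives $\lambda_i,\gamma_i\ge0$ such that this law is carried by the minimizers over $[0,\infty)^2$ of
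\[
\Phi(x)=2\sqrt{x_1x_2}+\sum_{i=1}^2(\lambda_ix_i^2-\gamma_ix_i).
\]

We claim that at most one minimizer lies in $(0,\infty)^2$. If $\lambda_i=0$, then $\gamma_i=0$ because $\Phi$ is bounded below on the axes. In that case $\Phi$ is strictly increasing in $x_i$ in the open quadrant and has no minimizer there. So assume $\lambda_1,\lambda_2>0$. For $t>0$, let $\Phi_t\ge\Phi$ be obtained by replacing $2\sqrt{x_1x_2}$ with $tx_1+x_2/t$. An interior minimizer $x$ of $\Phi$ also minimizes $\Phi_t$ for $t=\sqrt{x_2/x_1}$, so it equals
\[
x(t)=\Big(\frac{\gamma_1-t}{2\lambda_1},\ \frac{\gamma_2-1/t}{2\lambda_2}\Big).
\]
For nearby values of $t$, the point $x(t)$ stays in the quadrant. Hence the quartic polynomial
\[
t^2\big(\Phi_t(x(t))-\min\Phi\big)=-\frac{t^2(\gamma_1-t)^2}{4\lambda_1}-\frac{(\gamma_2t-1)^2}{4\lambda_2}-t^2\min\Phi
\]
has a zero at $t=\sqrt{x_2/x_1}$ that is a local minimum. Two distinct such zeros $t_1,t_2$ would make it equal to $-(t-t_1)^2(t-t_2)^2/(4\lambda_1)$, whose zeros are strict local maxima. This proves the claim.

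The optimal law thus consists of one atom $x^0$ in the open quadrant, of mass $q_0\ge0$, and a part carried by the axes. Put $r_i=q_0(x_i^0)^2$, $q_1=\mathbb P(x_2=0)$ and $q_2=1-q_0-q_1$. The Cauchy--Schwarz inequality on each axis gives (\ref{Eq:Feasible}). Finally, $\mathbb E\sqrt{x_1x_2}=(q_0^2r_1r_2)^{1/4}\ge D^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Shear}]
All fields below are smooth in $(t,y)$ and all estimates are uniform in $t$, which we drop from the notation. Replacing $m$ by $(1-\eta')m+\eta'$ with $\eta'$ small, we may assume $m>0$.

Suppose that $a=mI+H$ with $H$ antisymmetric. Then $\frac1{2m}\dv(a\nabla\,\cdot)=\frac12\Delta+b\cdot\nabla$ with $b_j=\frac1{2m}\sum_i\partial_ia_{ij}$. This operator has invariant density $m$, and $\int mb\,dy=0$. So $b\in\mathcal B$, $M(b)=M[a,m]$ and $A(b)=A[a]$, and these matrices depend continuously on $t$. It is therefore enough to approximate the effective coefficients of $\kappa$ by those of a field of this form.

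As in \cite{Na}, write $\kappa-mI=\sum_{j=1}^nc_j^2v_jv_j^T$, with smooth functions $c_j$ and constant vectors $v_j\in\Z^d$. This is possible because each positive definite matrix lies in the interior of a simplicial cone spanned by matrices $vv^T$ with $v\in\Z^d$. The resulting local decompositions are patched by a finite partition of unity made of squares.

We exchange the rank one terms for antisymmetric terms, one at a time. Let $a$ be any field with $a^{\rm s}\succ0$, and let $a_\infty=a+c^2vv^T$. Since $d\ge2$, there is a nonzero $\xi\in\Z^d$ orthogonal to $v$. Put
\[
\alpha=\langle\xi,a\xi\rangle,\quad h=c\sqrt{2\alpha},\quad S=\frac{v\xi^T-\xi v^T}{|\xi|^2},\quad \vartheta=2\pi N\langle\xi,y\rangle,\quad a_N=a+h\cos\vartheta\;S ,
\]
where $N$ is an integer. We claim that $M[a_N,m]\to M[a_\infty,m]$ and $A[a_N]\to A[a_\infty]$ as $N\to\infty$.

Let $f$ be a component of $u^{a_\infty}$. Put $g=h\langle v,\nabla f\rangle/\alpha$ and $f_N=f+g\sin\vartheta/(2\pi N)$. Then $\nabla f_N=\nabla f+g\cos\vartheta\,\xi+O(1/N)$. Using $S\xi=v$ and $\frac12hg\,v=c^2vv^T\nabla f$, we get
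\begin{equation}\label{Eq:Flux}
a_N\nabla f_N=a_\infty\nabla f+\cos\vartheta\,(g\,a\xi+hS\nabla f)+\tfrac12\cos2\vartheta\;hg\,v+O(1/N).
\end{equation}
Since $\xi^TS=-v^T$, the vectors multiplying $\cos\vartheta$ and $\cos2\vartheta$ are both orthogonal to $\xi$. Therefore $\dv(a_N\nabla f_N)=O(1/N)$ in $H^{-1}(\Y)$. The symmetric part of $a_N$ does not depend on $N$. By the energy estimate, the gradient of the corresponding component of $u^{a_N}$ is $\nabla f_N+O(1/N)$ in $L^2$. This gives the convergence of $M$.

For any field $a$, testing the cell equation with $u^a-y$ shows that $A[a]$ is the symmetric part of the mean flux $\int aF_a^Tdy$. By (\ref{Eq:Flux}) the mean fluxes converge, and the claim follows. Applying it $n$ times, each time with error less than $\eta/(2n)$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Flip}]
(i) By Fourier series, a smooth divergence free field is a constant plus $\dv S$, where $S$ is a smooth antisymmetric matrix field. Points have zero capacity in the plane. Taking products of logarithmic cutoffs in each pair of coordinates, we get $\varphi_n\in C_c^\infty(\Omega)$ with $\varphi_n\to1$ in $H^1(\Y)$. The fields $\dv(\varphi_nS)$ are divergence free and tend to $\dv S$ in $L^2$. The constant field $e_i$ is approximated by $e_i\prod_{j\ne i}\zeta_n(z_j)$, where $\zeta_n\in C_c^\infty(0,1)$ tends to one in $L^2$.

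(ii) Translate by $(\frac12,\dots,\frac12)$, so that $\Omega$ consists of the points with at most one coordinate equal to $\frac12$. Let $\Gamma$ be the union of the $d$ coordinate circles through $0$. The flow of $\dot z_i=-\sin2\pi z_i$ consists of admissible, orientation preserving diffeomorphisms. It eventually carries any compact subset of $\Omega$ into any given neighborhood of $\Gamma$. So it suffices to embed some neighborhood of $\Gamma$.

Let $S_0=\diag(1,\dots,1,-1)$. Near the subtorus $\{z_d=0\}$, which contains the first $d-1$ circles, put $w(z)=S_0z$. For the last circle, choose a smooth curve $\gamma:[0,1]\to\R^d$ with $\gamma(s)=-se_d$ near $s=0$ and $\gamma(s)=(2-s)e_d$ near $s=1$. We require its projection to $\Y$ to be an embedded circle that meets the other $d-1$ circles only at $0$. Such a curve exists by general position, and this is the only place where $d\ge3$ is used.

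The matrices with negative determinant and a given nonzero last column form a connected set. So there is a smooth path $\Xi(s)$ of matrices with negative determinant and last column $\gamma'(s)$, equal to $S_0$ near both ends. For small $z'\in\R^{d-1}$ put
\[
w(z',s)=\gamma(s)+\Xi(s)\begin{pmatrix}z'\\0\end{pmatrix}.
\]
The two formulas give the same $\R^d$-valued function $w(z)-z$ near the origin of $\Y$. The map $w$ is injective on the compact set $\Gamma$, and its Jacobian there is $S_0$ or $\Xi(s)$. Hence it is an admissible, orientation reversing embedding of a neighborhood of $\Gamma$.
\end{proof}

\end{document}
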